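# Strategyproof Random Assignment Rules Are Signed Mixtures of Unilateral Rules and Top Trading Cycles

Claude

*Autonomous unpublished manuscript*

Gibbard's theorem describes all strategyproof randomized voting rules. We prove a counterpart for assigning $n$ houses to $n$ agents with strict preferences. Every strategyproof random assignment rule is an affine combination of deterministic strategyproof rules of two kinds: rules in which at most one agent can affect her own house, and top trading cycles run by a coalition on restricted menus. Negative weights cannot be avoided. We then measure how far equal treatment of equals, *ex post* efficiency, and strategyproofness are from characterizing random serial dictatorship. The rules satisfying these axioms form a polytope of dimension $2^{\Theta(n)}n!^{\,n-3}$. The anonymous ones form a polytope of dimension $e^{(\omega+o(1))n}n!^{\,n-3}$, where $\omega e^\omega=1/e$. Finally, for $n\ge3$, almost no strategyproof and *ex post* efficient rule is an affine combination of deterministic rules with both properties.

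## 1 Introduction

In the assignment problem, $n$ houses are distributed among $n$ agents on the basis of the agents' rankings. Because houses are indivisible, fairness calls for lotteries. The best-known randomized rule is *random serial dictatorship* (RSD), which lets the agents choose in a uniformly random order. It is strategyproof and *ex post* efficient, and it treats equals equally.

Whether RSD is the only such rule was open for a long time. It is for $n\le3$ (Bogomolnaia and Moulin, 2001) and for $n=4$ (see Ben Zaquen and Holzman, 2026), but not for $n\ge5$ (Basteck and Ehlers, 2025). Ben Zaquen and Holzman (2026) and Csáji and Pejó (2026) construct further alternatives, mostly for unequal numbers of agents and houses. These constructions do not tell us what the set of all such rules looks like, or how large it is.

In voting, such questions are answered by a structure theorem. Gibbard (1977) showed that every strategyproof randomized voting rule is a mixture of strategyproof rules that either listen to one voter or choose between two alternatives. To our knowledge, no such theorem is available for random assignment. The characterizations by Svensson (1999), Pápai (2000), and Pycia and Ünver (2017) concern deterministic rules and assume nonbossiness. Moreover, a strategyproof rule need not be a mixture of deterministic strategyproof rules (Pycia and Ünver, 2015).

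Brandt, Greger, and Romen (2023) proposed to study the problem with linear algebra. They keep only the equations in strategyproofness, known as *localizedness*, and encode them, together with equal treatment of equals and a weakening of efficiency, in a matrix $\mathbf A$ with $n^2n!^n$ columns. They also give a computer-generated strategyproof and *ex post* efficient rule that is not a mixture of deterministic rules with these properties.

In this paper, we solve the localizedness equations for every $n$. The system splits into independent blocks. The nontrivial blocks are solved by Cramer's rule, and the resulting determinants turn out to be the leading terms of Gale's top trading cycles. Hence every strategyproof rule is a *signed* mixture of two explicit kinds of deterministic rules. Signed representations have appeared in stochastic choice (Dogan and Yildiz, 2023) and in voting on restricted domains (*Rows and Columns*, 2026). In assignment, different agents receive different outcomes, and trades among arbitrarily many agents become indispensable.

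Section 2 fixes the notation, and Section 3 proves the representation (Theorem 1). Section 4 uses it to determine the corank of $\mathbf A$ and the dimension of the set of rules satisfying the three axioms up to a factor $2^{O(n)}$, and up to a factor $e^{o(n)}$ under anonymity (Theorem 2). Section 5 strengthens the counterexample of Brandt et al. from convex to affine combinations, with a proof that needs no computer (Theorem 3). Section 6 concludes.

## 2 Preliminaries

Let $N$ be a set of agents and $H$ a set of houses, with $|N|=|H|=n\ge2$. Let $\mathcal L$ be the set of the $\ell=n!$ strict rankings of $H$. A profile is $R=(\succ_i)_{i\in N}\in\mathcal L^N$, and $R_{-C}$ is its restriction to $N\setminus C$. We write $[\,\cdot\,]$ for indicators and $\delta_h\in\mathbb R^H$ for unit vectors. For $\emptyset\ne S\subseteq H$, let $\chi_S(\succ)=\delta_h$, where $h$ is the best house of $S$ under $\succ$.

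A *rule* $f$ maps profiles to bistochastic $N\times H$ matrices, with rows $f_i(R)$ and entries $f(R,i,h)$. It is

- *deterministic* if it only returns permutation matrices,
- *strategyproof* if an agent's row under truthful reporting always stochastically dominates (weakly) her row under any misreport,
- *ex post efficient* if each $f(R)$ is a convex combination of Pareto efficient deterministic assignments, and
- *anonymous* if permuting the agents permutes the rows accordingly.

Anonymity implies *equal treatment of equals*: agents with the same ranking get the same row. The efficient assignments are exactly the outcomes of serial dictatorships (Abdulkadiroğlu and Sönmez, 1998). So RSD gives positive weight to each of them, and

$$\text{no efficient assignment gives an agent her worst house if another agent ranks it first.}\tag{1}$$

A function $w\colon\mathcal L\to\mathbb R^H$ is *localized* if swapping two adjacent houses changes no coordinates other than theirs. It is *nonperverse* if the coordinate of the house that moves down does not increase. A rule has one of these properties if all functions $f_i(\cdot,R_{-i})$ do. A rule is strategyproof if and only if it is localized and nonperverse (Gibbard, 1977; Mennle and Seuken, 2021).

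The representation uses two kinds of deterministic rules.

**Definition 1.** A deterministic strategyproof rule is *unilateral* if there is at most one agent whose house ever depends on her own report.

In contrast to voting, the remaining agents may still influence what others receive.

**Definition 2.** A *TTC rule* is specified by an endowment, under which agent $j$ owns house $h_j$, a coalition $C\subseteq N$, menus $S_j$ for $j\in C$ with $h_j\in S_j\subseteq h(C):=\{h_i:i\in C\}$, and a *trigger* $Q\in\mathcal L^{N\setminus C}$. If $R_{-C}=Q$, the agents in $C$ run top trading cycles: each remaining agent $j$ points to the owner of her best remaining house in $S_j$, the agents on a cycle (possibly a loop) leave with these houses, and this is repeated. Agents outside $C$ keep their endowments. If $R_{-C}\neq Q$, everybody does.

TTC rules are strategyproof. Indeed, Gale's algorithm (Shapley and Scarf, 1974) is strategyproof (Roth, 1982), and here it is applied after moving the houses outside $S_j$ to the bottom of $j$'s ranking. Cycles are disjoint and persist until they are executed, so the order of execution is immaterial.

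An *affine combination*, or signed mixture, is a linear combination with real weights that sum to one.

## 3 A linear algebraic description of all strategyproof rules

**Theorem 1.** *A rule is localized if and only if it is an affine combination of unilateral rules and TTC rules. Hence, the strategyproof rules are exactly the nonperverse rules of this form.*

**Corollary 1.** *For every $n$ there are a rule $g$ and $\varepsilon>0$ such that, for every strategyproof $f$, the rule $(1-\varepsilon)g+\varepsilon f$ is a lottery over unilateral and TTC rules. These lotteries form a full-dimensional subset of the polytope of strategyproof rules.*

*Proof.* By Theorem 1, the two polytopes have the same affine hull. Take $g$ in the relative interior of the smaller one. ∎

The rest of this section proves Theorem 1. Let $Z_S$ be the space of vectors in $\mathbb R^H$ that are supported on $S$ and sum to zero. A *trade* is a localized map $t\colon\mathcal L^N\to\mathbb R^{N\times H}$ whose row and column sums are zero. The difference of two localized rules is a trade. A *trade among* $C$ is defined in the same way, with the coalition $C$ in place of $N$. Sections 3.1 and 3.2 apply to such trades without change.

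### 3.1 Splitting trades into blocks

Let $\mathcal S=\{S\subseteq H:|S|\ge2\}$. For each $S\in\mathcal S$, fix some $r_S\in S$ and put $u_S=\chi_S-\delta_{r_S}$. This function is localized, and its values span $Z_S$. Inside $V=\mathbb R^{\mathcal L}$, let $V_0$ be the constant functions and let
$$V_S=\{\psi\circ u_S:\ \psi \text{ a linear form on } Z_S\}.$$
Every function of the best house in $S$ belongs to $V_0+V_S$. The first lemma is a form of the Möbius inversion familiar from random utility theory (Falmagne, 1978).

**Lemma 1.** *(a) The sum $\Lambda=V_0+\sum_{S\in\mathcal S}V_S$ is direct.*

*(b) Every localized $w\colon\mathcal L\to Z_H$ has a unique expansion $w=v+\sum_{S\in\mathcal S}\alpha_Su_S$ with $v\in Z_H$ and $\alpha_S\in\mathbb R$.*

*Proof.* (a) Suppose that $\sum_S\psi_S\circ u_S$ is constant. Take a ranking in which $a$ and $b$ are adjacent and $D$ is the set of houses below them. Swapping $a$ and $b$ gives
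$$\sum_{\{a,b\}\subseteq S\subseteq D\cup\{a,b\}}\psi_S(\delta_a-\delta_b)=0.$$
By induction on $|D|$, we get $\psi_S(\delta_a-\delta_b)=0$ whenever $a,b\in S$. So all $\psi_S$ vanish.

(b) Any two rankings that have a set $T$ as an initial segment are connected by adjacent swaps inside $T$ and inside $H\setminus T$. These swaps preserve $\sum_{h\in T}w_h$. The resulting $2^n-2$ numbers, one for each $T\neq\emptyset,H$, determine $w$. By (a), the constants and the $u_S$ supply $(n-1)+(2^n-n-1)=2^n-2$ independent localized functions. ∎

Let $\lambda=\dim\Lambda\le n2^n$. Choose a set $P$ of $\lambda$ rankings such that restriction to $P$ is a bijection $\Lambda\to\mathbb R^P$. Let $V_*$ consist of the functions that vanish on $P$. Then $V=\Lambda\oplus V_*$, and therefore
$$\mathbb R^{\mathcal L^N}=\bigoplus_\sigma\ \bigotimes_{i\in N}V_{\sigma_i},\qquad \sigma\in(\{0,*\}\cup\mathcal S)^N .$$
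Projecting all entries of a trade $t$ onto the summand $\sigma$ gives its *block* $t^\sigma$.

**Lemma 2.** *Every block $t^\sigma$ of a trade is a trade. If $\sigma_i=0$, it does not depend on $\succ_i$. If $\sigma_i=*$, its row $i$ is zero. If $\sigma_i=S\in\mathcal S$, its row $i$ equals $\alpha_i(R_{-i})\,u_S(\succ_i)$ for some $\alpha_i\in\bigotimes_{j\ne i}V_{\sigma_j}$.*

*Proof.* By Lemma 1(b), $t_i=v(R_{-i})+\sum_S\alpha_S(R_{-i})u_S(\succ_i)$. The projection in the variable $\succ_i$ retains one of these terms, or none if $\sigma_i=*$. The other projections act only on the coefficients. This gives the stated forms and localizedness. Row and column sums remain zero by linearity. ∎

### 3.2 Solving single blocks

Let $E_1,\dots,E_p$ be nonzero subspaces of a finite-dimensional real vector space, and write $E_J=\sum_{j\in J}E_j$. A *relation* is a tuple $(\varphi_i)$, where $\varphi_i$ is a multilinear form on $\prod_{j\ne i}E_j$, such that
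$$\sum_i\varphi_i(z_{-i})\,z_i=0\qquad\text{for all }z\in E_1\times\dots\times E_p .$$
A *circuit* is an inclusion-minimal index set $C$ with $\dim E_C<|C|$. By minimality, $\dim E_C=|C|-1$ and $E_{C\setminus\{j\}}=E_C$ for all $j\in C$. Fix a determinant on $E_C$. By Cramer's rule, we obtain a relation $\kappa^C$ by setting
$$\kappa^C_j=(-1)^{r}\det\big(z_i:i\in C\setminus\{j\}\big)$$
if $j$ is the $r$th element of $C$, and $\kappa_j^C=0$ if $j\notin C$.

The next lemma says that these relations generate all others. When all subspaces coincide, this is classical (see Eisenbud, 1995, Appendix A2.6).

**Lemma 3.** *The space of relations is spanned by the products $\theta\,\kappa^C$, where $C$ is a circuit and $\theta$ is a multilinear form on $\prod_{j\notin C}E_j$.*

*Proof.* We use induction on $\sum_j\dim E_j$. If all $E_j=\mathbb Rv_j$ are lines, relations correspond to linear dependencies among the $v_j$. These are spanned by the dependencies of minimal support, which correspond to multiples of the $\kappa^C$.

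Otherwise, say $\dim E_p\ge2$. A real vector space is not a finite union of proper subspaces. So there is $v\in E_p$ such that, for all $J\subseteq\{1,\dots,p-1\}$,
$$v\in E_J\ \Longrightarrow\ E_p\subseteq E_J .$$
In particular, $v\ne0$. Replace $E_p$ by $\mathbb Rv$, and let $C$ be a circuit of the new family. We claim that $C$ is a circuit of the old family, with the same $E_C$. This is clear if $p\notin C$. If $p\in C$, then $v\in E_{C\setminus\{p\}}$, so $E_p\subseteq E_{C\setminus\{p\}}$ and $E_C$ is unchanged. Minimality persists because enlarging a subspace cannot decrease any dimension. Thus every product $\theta\kappa^C$ for the new family is the restriction of one for the old family.

Given a relation $\varphi$, we may therefore subtract such products and assume, by induction, that $\varphi$ vanishes when $z_p\in\mathbb Rv$. Since $\varphi_p$ does not involve $z_p$, it follows that $\varphi_p=0$. Expand the other $\varphi_i$ in a basis $(\xi_s)$ of the linear forms on $E_p$. This gives $\varphi=\sum_s\xi_s(z_p)\varphi^s$, where each $\varphi^s$ is a relation for $E_1,\dots,E_{p-1}$. The induction hypothesis applies to each $\varphi^s$. ∎

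Now let $(S_j)_{j\in C}$ be sets in $\mathcal S$ such that $C$ is a circuit for the spaces $Z_{S_j}$. Define a trade $K$ among $C$ by
$$K_j=\kappa_j^C\big(u_{S_i}(\succ_i):i\in C\setminus\{j\}\big)\;u_{S_j}(\succ_j).$$
For a trigger $Q$, we call $[R_{-C}=Q]\,K$, with zero rows outside $C$, a *Cramer trade* with menus $(S_j)$. Its *size* is $\sum_{j\in C}|S_j|$.

**Lemma 4.** *If no entry of $\sigma$ is $0$, then $t^\sigma$ is a linear combination of Cramer trades whose menus are $S_j=\sigma_j$.*

*Proof.* Let $I=\{i:\sigma_i\in\mathcal S\}$ and fix $R_{-I}$. By Lemma 2, the rows outside $I$ vanish. For $i\in I$, row $i$ is $\varphi_i(z_{-i})z_i$, where $z_j=u_{\sigma_j}(\succ_j)$ and $\varphi_i$ is multilinear. The rows sum to zero, and the values of $z_j$ span $Z_{\sigma_j}$. So $\varphi$ is a relation, and Lemma 3 applies. The resulting coefficient of each $K$ is a function of $R_{-C}$, and hence a linear combination of indicators $[R_{-C}=Q]$. ∎

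### 3.3 From determinants to top trading cycles

Let $\mathcal U$ be the linear span of all differences of rules that are unilateral or TTC rules.

**Lemma 5.** *If a trade $t$ does not depend on the report of some agent $k$, then $t\in\mathcal U$.*

*Proof.* We have $t_k=-\sum_{i\ne k}t_i$. By Lemma 1(b), $t$ is therefore a linear combination of trades that add
$$[R_{-\{i,k\}}=Q]\,\big(\chi_S(\succ_i)-\delta_a\big)$$
to row $i$ and subtract it from row $k$, where $S\ne\emptyset$ and $a\in H$.

Fix an endowment in which $i$ owns $a$, and let $x$ be her best house in $S$. Under rule $g_0$, agent $k$ exchanges houses with the owner of $x$ (possibly herself) unless $x=a$. Rule $g_1$ does the same. Afterwards, if $x\ne a$ and $R_{-\{i,k\}}=Q$, it also lets $i$ and $k$ exchange houses. In both rules, no agent other than $i$ affects her own house, and $i$ gets her best house from a set that she cannot influence. So both rules are unilateral, and $g_1-g_0$ is the trade above. ∎

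**Lemma 6.** *Every Cramer trade belongs to $\mathcal U$.*

*Proof.* We use induction on the size. Consider $[R_{-C}=Q]K$ with menus $(S_j)_{j\in C}$, and write $S_J=\bigcup_{j\in J}S_j$.

*Step 1: the endowment.* Since $\sum_{j\in J}Z_{S_j}\subseteq Z_{S_J}$, minimality of $C$ gives
$$|S_J|\ge|J|+1\qquad\text{for all }\emptyset\ne J\subsetneq C.\tag{2}$$
Moreover, $C$ cannot be split into two nonempty parts whose menus have disjoint unions, because the two dimensions would add up to at least $|C|$. Hence $\sum_{j\in C}Z_{S_j}=Z_{S_C}$ and $|S_C|=|C|$. By Hall's theorem, there is an endowment with $h_j\in S_j$ for all $j\in C$, and then $h(C)=S_C$.

Take the TTC rule with these data and subtract the constant rule that returns the endowment. The difference lies in $\mathcal U$ and has the form $[R_{-C}=Q]\,s$, where $s$ is a trade among $C$.

*Step 2: the blocks of $s$.* Fix $j\in C$, and execute cycles not containing $j$ for as long as possible. The set $Y\ni j$ of remaining agents depends only on the reports of $C\setminus\{j\}$. From every agent in $Y$, the pointers lead to $j$. So $j$ closes a cycle wherever she points, and
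$$s_j=\chi_{S_j\cap h(Y)}(\succ_j)-\delta_{h_j}.\tag{3}$$
Since $j$ then leaves, the entire outcome depends on $\succ_j$ only through her best house in $S_j\cap h(Y)$. Thus, in every nonzero block $s^\tau$, each $\tau_j$ is either $0$ or a subset of $S_j$.

*Step 3: the block $\sigma=(S_j)_{j\in C}$ of $s$ is nonzero.* Fix $j$ again. By (3), the coefficient of $u_{S_j}(\succ_j)$ in $s_j$ is the sum of $[Y=J]$ over all $J\subseteq C$ with $S_j\subseteq h(J)$. We compute its component in $\bigotimes_{i\in C\setminus\{j\}}V_{S_i}$.

If $J\ne C$, then by (2) some $i\in J$ has $S_i\not\subseteq h(J)$, and necessarily $i\ne j$. The event $Y=J$ says that the agents outside $J$ can be removed through cycles among themselves, and that the pointers within $J$ then lead to $j$. It depends on $\succ_i$ only through the best house in $S_i\cap h(J)\subsetneq S_i$. So its component is zero.

For $J=C$, we use a special case of the matrix-tree theorem:
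$$[Y=C]=\det\big(\delta_{h_i}-\chi_{S_i}(\succ_i):i\in C\setminus\{j\}\big),\tag{4}$$
where the vectors are restricted to the coordinates $(h_i)_{i\in C\setminus\{j\}}$. Indeed, if the initial pointers contain a cycle that avoids $j$, the vectors of this cycle sum to zero. Otherwise, ordering the agents by their distance to $j$ makes the matrix triangular with unit diagonal.

By multilinearity, the required component of (4) is $\pm\det(u_{S_i}(\succ_i):i\ne j)$. It is nonzero provided that the determinant does not vanish identically on $\prod_{i\ne j}Z_{S_i}$. Draw an arc $i\to i'$ whenever $h_{i'}\in S_i$. The set $J$ of agents who cannot reach $j$ satisfies $S_J\subseteq h(J)$, so it is empty by (2). We can therefore choose reports whose pointers all lead to $j$. The vectors in (4) then lie in the spaces $Z_{S_i}$ and have determinant $1$.

*Step 4: induction.* By Lemma 4 and Step 3, $s^\sigma$ is a nonzero multiple of $K$, because $C$ contains no other circuit. Let $s^\tau$ be any other nonzero block. If some $\tau_j=0$, then $[R_{-C}=Q]s^\tau\in\mathcal U$ by Lemma 5. Otherwise, Step 2 and Lemma 4 express $[R_{-C}=Q]s^\tau$ through Cramer trades of smaller size, which lie in $\mathcal U$ by induction. Subtracting all these terms from $[R_{-C}=Q]s$ shows that $[R_{-C}=Q]K\in\mathcal U$. ∎

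*Proof of Theorem 1.* Affine combinations of localized rules are localized. Conversely, let $f$ be localized, and let $f^0$ be a constant deterministic rule, which is unilateral. A block of $f-f^0$ lies in $\mathcal U$ by Lemmas 2 and 5 if some $\sigma_k=0$, and by Lemmas 4 and 6 otherwise. Hence $f\in f^0+\mathcal U$. ∎

**Remark 1.** TTC rules with $C=N$ cannot be omitted. For $\sigma=(H,\dots,H)$, the trades in this block are the multiples of one Cramer trade, all of whose rows are nonzero. If some agent cannot affect her own row under a localized rule $g$, then $(g-f^0)^\sigma$ has a zero row and thus vanishes.

## 4 Estimating the rank of the matrix

The kernel of the matrix $\mathbf A$ of Brandt et al. (2023) consists of the trades that treat equals equally and vanish in every entry in which RSD vanishes. Let $\mathcal E_n$ be the polytope of rules satisfying equal treatment of equals, *ex post* efficiency, and strategyproofness. Let $\mathcal A_n\subseteq\mathcal E_n$ consist of the anonymous ones. Define $\omega=0.278\ldots$ by $\omega e^\omega=1/e$.

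**Theorem 2.** *As $n\to\infty$,*
$$e^{(\omega+o(1))n}\,n!^{\,n-3}=\dim\mathcal A_n\le\dim\mathcal E_n\le\dim\ker\mathbf A\le2^{O(n)}\,n!^{\,n-3}.$$

The two middle inequalities are immediate. The constant $\omega$ comes from Stirling's formula, which gives
$$\binom ns\Big(1-\frac sn\Big)^{n}=\exp\Big(n\rho\ln\frac{1-\rho}\rho+O(\log n)\Big)\qquad\text{for }\rho=\frac sn\in(0,1).\tag{5}$$
The function $\rho\ln\frac{1-\rho}{\rho}$ attains its maximum $\omega$ at $\rho^*=\omega/(1+\omega)<1/4$. We write $\mu_r$ for the number of multisets of $r$ rankings. Note that $\mu_{n-2}=O(n^2\ell^{n-3})$ and $\mu_{n-3}=O(n^3\ell^{n-4})$.

### 4.1 Upper bounds

Let $\mathcal K$ consist of those $t\in\ker\mathbf A$ that vanish whenever at least three agents report rankings in $P$. Its codimension in $\ker\mathbf A$ is at most $n^5\lambda^3\ell^{n-3}=2^{O(n)}\ell^{n-3}$. If we restrict both spaces to anonymous trades, the codimension is at most $n^2\lambda^3\mu_{n-3}=o(\ell^{n-3})$. So the upper bounds in Theorem 2 follow from the next proposition.

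**Proposition 1.** *We have $\dim\mathcal K\le2^{O(n)}\ell^{n-3}$. The anonymous trades in $\mathcal K$ form a space of dimension at most $e^{(\omega+o(1))n}\ell^{n-3}$.*

*Proof.* Let $t\in\mathcal K$. The projection of a function onto $\Lambda$ depends only on its values on $P$. So $t^\sigma=0$ if at least three entries of $\sigma$ differ from $*$. If at most one entry does, then $t^\sigma$ has at most one nonzero row and vanishes as well. Thus $t=\sum_{\{i,k\}}t^{ik}$, where $t^{ik}$ collects the blocks in which exactly $\sigma_i$ and $\sigma_k$ differ from $*$. Only rows $i$ and $k$ of $t^{ik}$ can be nonzero, and they vanish if any other agent reports a ranking in $P$.

Let $d_{ik}^Q(\succ,\succ')$ be row $i$ of $t^{ik}$ when $i$ reports $\succ$, $k$ reports $\succ'$, and the others report $Q$. Then $d_{ki}^Q(\succ',\succ)=-d_{ik}^Q(\succ,\succ')$, and
$$t_i(\succ,\succ',Q)=d_{ik}^Q(\succ,\succ')\qquad\text{whenever }{\succ'}\in P.\tag{6}$$
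The entries of $d_{ik}^Q(\succ,\cdot)$ belong to $\Lambda$, so they are determined by (6).

For two agents, the only circuits consist of two copies of a two-element menu. Lemmas 2 and 4 therefore give
$$d_{ik}^Q(\succ,\succ')=\sum_{|S|\ge3}\big(\alpha_Su_S(\succ)+\beta_Su_S(\succ')\big)+\sum_{\{a,b\}}\gamma_{ab}(\succ,\succ')\,(\delta_a-\delta_b),\tag{7}$$
where $\gamma_{ab}$ depends only on how the two rankings compare $a$ and $b$. The coefficients depend on $(i,k,Q)$, and $\alpha_S(i,k,Q)=-\beta_S(k,i,Q)$. The last sum ranges over a space of dimension at most $2n^2$.

*Anonymous trades.* By (6), $d_{ik}^Q$ depends only on the multiset of rankings in $Q$. Suppose that one of these rankings has $b$ first, and let $\succ$ rank $b$ last. By (1) and (6), coordinate $b$ of $d_{ik}^Q(\succ,\cdot)$ vanishes. Lemma 1(a) yields $\beta_S=0$ for all $S\ni b$ with $|S|\ge3$. So $\beta_S$ can be nonzero only if no ranking in $Q$ has its first house in $S$. The dimension is thus at most
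$$\Big(2n^2+(1+o(1))\sum_{s=3}^{n-1}\binom ns\Big(1-\frac sn\Big)^{n-2}\Big)\mu_{n-2},$$
and (5) gives the claim.

*General trades.* View $(i,k,Q)$ as a placement of $n-2$ rankings and two markers on the agents, with the first marker at $i$ and the second at $k$. Let $j\notin\{i,k\}$ hold the ranking $\succ$. Exchanging it with the first marker gives a placement $(j,k,Q')$. Equal treatment of $i$ and $j$, together with (6), implies
$$d_{ik}^Q(\succ,\cdot)=d_{jk}^{Q'}(\succ,\cdot).\tag{8}$$
By Lemma 1(b), such exchanges preserve $\beta_S$. They generate all permutations of $N\setminus\{k\}$, so $\beta_S$ depends only on $k$ and the multiset. At a cost of $n2^n\mu_{n-2}$ dimensions, we may assume that all $\beta_S$ vanish, and hence all $\alpha_S$.

Equal treatment of $i$ and $k$ gives $d_{ik}^Q(\succ,\succ)=0$ for ${\succ}\in P$. By (7), the entries of this function of $\succ$ lie in $\Lambda$, so it vanishes everywhere. Swapping adjacent houses $a,b$ shows that $\gamma_{ab}$ has the same value in both cases in which the rankings agree on $a,b$. These common values contribute zero in total. Subtracting them leaves
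$$d_{ik}^Q(\succ,\succ')=\sum_{a\ne b}\theta_{ab}\,[a\succ b,\ b\succ'a]\,(\delta_a-\delta_b),\qquad \theta_{ab}(i,k,Q)=\theta_{ba}(k,i,Q).$$
By (8) and Lemma 1(b), $\theta_{ab}$ is preserved when the first marker is exchanged with a ranking that prefers $a$ to $b$. Symmetrically, it is preserved when the second marker is exchanged with a ranking that prefers $b$ to $a$. So $\theta_{ab}$ depends only on the multiset and on the set of agents who hold the first marker or prefer $a$ to $b$. This leaves at most $n^22^n\mu_{n-2}$ dimensions. ∎

**Remark 2.** The two-agent trades (7) form a space of dimension $(2+o(1))2^n$. In the space of all trades, the blocks with exactly two entries other than $*$ thus contribute $\binom n2(\ell-\lambda)^{n-2}(2+o(1))2^n$ dimensions. The other blocks contribute at most $2^{O(n)}\ell^{n-3}$. By Theorem 1, the polytope of all strategyproof rules has dimension $(1+o(1))\,n^22^n\,n!^{\,n-2}$.

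### 4.2 Trades that preserve the axioms

Perturbing RSD on selected profiles is an idea of Erdil (2014) and Basteck and Ehlers (2025). The proof of Proposition 1 shows where most perturbations must be found: among trades between two agents in houses that nobody else ranks first.

Fix four houses $a,b,c,h^*$. Let $Q$ be a list of $n-2$ rankings, whose holders we call *bystanders*. A four-element set $F\not\ni h^*$ is *good* for $Q$ if, for all distinct $x,y\in F$, there are bystanders $p,q$ such that:

1. both rank $h^*$ first, and their best houses in $F$ are $x$ and $y$, respectively;
2. for each three-element set $F'\subset F$, the other $n-4$ bystanders can be matched to the houses outside $F'\cup\{h^*\}$ so that each prefers her match to all of $F'$.

The pair $(Q,D)$ is *admissible* if $c\in D\subseteq H\setminus\{a,b,h^*\}$, $|D|\ge2$, and $\{a,b,c,y\}$ is good for $Q$ for every $y\in D\setminus\{c\}$. Put
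$$w_D=\chi_D+\chi_{D\cup\{a,b\}}-\chi_{D\cup\{a\}}-\chi_{D\cup\{b\}}.$$
This function is zero unless both $a$ and $b$ are ranked above all of $D$. In that case it equals $\delta_y-\delta_x$, where $x$ is the worse of $a,b$ and $y$ is the best house in $D$.

Define an anonymous trade $t^{Q,D}$ as follows. For every ordered pair $(i,k)$ such that $R_{-\{i,k\}}$ is a rearrangement of $Q$, add $w_D(\succ_i)$ to row $i$ and subtract it from row $k$.

**Proposition 2.** *If $(Q,D)$ is admissible, then $\mathrm{RSD}+\varepsilon t^{Q,D}\in\mathcal A_n$ for all sufficiently small $\varepsilon>0$.*

*Proof.* Let $\{x,x'\}=\{a,b\}$ and $y\in D$. Choose $z\in D\setminus\{y\}$, with $z=c$ unless $y=c$. Then $\{a,b,y,z\}$ is good. Let $p,q$ be the bystanders for $x,y$.

Let $F'$ be $\{x,y,z\}$ or $\{x,y,x'\}$. After Pareto improvements, the matching in condition 2 is the outcome of a serial dictatorship among the other $n-4$ bystanders. Their choices do not change if $F'$ is also available. Let $p$ choose first, then these bystanders, and then $q$. Then $p$ takes $h^*$, $q$ takes $y$, and $F'\setminus\{y\}$ is left. If $p$ and $q$ change places, then $q$ takes $h^*$, $p$ takes $x$, and $F'\setminus\{x\}$ is left.

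*Efficiency.* Suppose that the pair $(i,k)$ contributes $\delta_y-\delta_x$ to row $i$. Then $x'\succ_ix\succ_iy\succ_iz$. Letting $i$ and then $k$ choose after the bystanders gives four efficient assignments:

| | $F'$ | $p$ | $q$ | $i$ | $k$ |
|---|---|---|---|---|---|
| $M_1$ | $\{x,y,z\}$ | $h^*$ | $y$ | $x$ | $z$ |
| $M_2$ | $\{x,y,z\}$ | $x$ | $h^*$ | $y$ | $z$ |
| $M_3$ | $\{x,y,x'\}$ | $h^*$ | $y$ | $x'$ | $x$ |
| $M_4$ | $\{x,y,x'\}$ | $x$ | $h^*$ | $x'$ | $y$ |

The contribution of $(i,k)$ equals $M_2-M_1+M_3-M_4$. RSD gives positive weight to every efficient assignment, so *ex post* efficiency is preserved for small $\varepsilon$.

*Strategyproofness.* Row $i$ of $t^{Q,D}$ is $m\,w_D(\succ_i)$ plus a term independent of $\succ_i$. Here $m$ counts the agents $k$ for which $R_{-\{i,k\}}$ is a rearrangement of $Q$. The explicit form of $w_D$ shows that it is nonperverse, except under swaps of some $x\in\{a,b\}$ with some $y\in D$. If $m>0$, the bystanders can leave exactly $\{x,y\}$, by the construction above with $x$ and $x'$ interchanged. So under RSD, agent $i$ chooses from $\{x,y\}$ with probability at least $1/n!$. Such a swap therefore lowers her RSD probability of the demoted house by at least $1/n!$. This outweighs the trade for small $\varepsilon$. ∎

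### 4.3 Counting these trades

**Proposition 3.** *There are at least $e^{(\omega-o(1))n}\ell^{n-2}$ admissible pairs $(Q,D)$ in which $Q$ contains no ranking from $P$.*

*Proof.* Let $n$ be large, $s=\lfloor\rho^*n\rfloor$, and $g=\lceil\ln n\rceil$. Fix $B\subseteq H\setminus\{a,b,c,h^*\}$ with $|B|=s$. Let $\Omega_B$ consist of the lists in which the first $g$ bystanders rank $h^*$ first and no bystander's best house in $H\setminus\{h^*\}$ lies in $B\cup\{a,b,c\}$. Then
$$|\Omega_B|=\ell^{n-2}\,n^{-g}\Big(1-\frac{s+3}{n-1}\Big)^{n-2}.$$
Draw $Q$ uniformly from $\Omega_B$. The restrictions of its rankings to $H\setminus\{h^*\}$ are independent, and they are uniform subject to the condition on the best house.

Fix $y\in B$. We claim that $F=\{a,b,c,y\}$ is good with probability $1-o(1)$. With probability at least $1-4(3/4)^g$, each house of $F$ is the best house in $F$ for one of the first $g$ bystanders. There are at most $4g^2$ choices of $F'$ and of $p,q$ among these bystanders. So it suffices to show that, for each choice, the matching in condition 2 fails to exist with probability $O(1/n)$.

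Ignore $h^*$ and put $m=n-4$. If there is no matching, Hall's theorem gives a set $Y$ of $r$ houses outside $F'$, with $1\le r<m$, and $r+1$ bystanders who rank only houses of $Y$ above all of $F'$. For each of them, the best house lies in $Y$, and the best house outside $Y$ lies in $F'$. For a given bystander and a given $Y$, this has probability at most
$$\pi_r=\min\Big\{1,\frac{2r}n\Big\}\cdot\frac3{m-r+3}.$$
The failure probability is at most $\sum_r\binom mr\binom m{r+1}\pi_r^{r+1}$.

- For $r\le n/2$, we have $\pi_r\le18r/n^2$, so the $r$th term is at most $(18e)^{r+1}/(n\cdot r!)$. These terms sum to $O(1/n)$.
- For $r>n/2$, put $v=m-r\ge1$. The term is at most $\min\{n^{2v},4^n\}\,(3/(v+3))^{n/2}$. This is at most $n^{200}(3/4)^{n/2}$ if $v\le100$, and at most $2^{-n/2}$ otherwise.

This proves the claim. Let $\eta=o(1)$ be the resulting bound on the probability that $F$ is not good. By Markov's inequality, with probability at least $2/3$, the set $\{a,b,c,y\}$ is good for all but at most $3\eta n$ houses $y\in B$. The probability that $Q$ contains a ranking from $P$ is at most $2n^2\lambda/\ell=o(1)$.

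So at least half of the lists in $\Omega_B$ give a pair $(Q,D)$ as required, in which $D\setminus\{c\}$ is obtained from $B$ by deleting at most $3\eta n$ houses. Each pair arises from at most $\sum_{j\le3\eta n}\binom nj=e^{o(n)}$ sets $B$. The number of pairs is therefore at least $e^{-o(n)}\binom{n-4}s|\Omega_B|$, and (5) completes the proof. ∎

*Proof of Theorem 2.* It remains to bound $\dim\mathcal A_n$ from below. After identifying lists that are rearrangements of each other, Proposition 3 leaves at least $e^{(\omega-o(1))n}\ell^{n-3}$ pairs $(Q,D)$. By Proposition 2, it suffices to show that their trades are linearly independent.

Suppose that $\sum\zeta_{Q,D}\,t^{Q,D}=0$. Fix $Q$ and put $w=\sum_D\zeta_{Q,D}w_D$. Let $i$ and $k$ report ${\succ},{\succ'}\in P$, and let the others report $Q$. None of the lists contains a ranking from $P$, so only the pairs $(i,k)$ and $(k,i)$ contribute. Row $i$ gives $w(\succ)=w(\succ')$. Hence $w$ is constant on $P$, and therefore on $\mathcal L$. The coefficient of $u_D$ in $w$ is $\zeta_{Q,D}$, which must be zero by Lemma 1(b). ∎

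## 5 Further Results

In voting, adding *ex post* efficiency to strategyproofness leaves only lotteries over deterministic rules with both properties (Gibbard, 1977). In assignment, efficiency has the opposite effect: even the signed decomposition is lost.

**Theorem 3.** *For every $n\ge3$, some strategyproof and ex post efficient rule is not an affine combination of deterministic strategyproof and efficient rules. Consequently, the rules that are such combinations have relative measure zero in the polytope of strategyproof and ex post efficient rules.*

*Proof.* First let $N=\{1,2,3\}$ and $H=\{a,b,c\}$. Let $\Delta_j$ denote the change in a quantity when agent $j$ moves $c$ from second to last place. For a localized rule $f$ and distinct $i,j,k$, define
$$m(i,j,k)=\Delta_j\Delta_k\,f(R,i,c),$$
where $i$ ranks $c$ last, $j$ ranks $a$ first, and $k$ ranks $b$ first. By localizedness, it does not matter whether $i$ reports $abc$ or $bac$. This quantity is linear in $f$.

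*We show that $m=0$ if $f$ is deterministic, strategyproof, and efficient.* Consider the eight profiles in which $i,j$ rank $a$ first and $k$ ranks $b$ first. By efficiency, $k$ does not get $a$. By localizedness for $i$ and $j$, the number $f(R,i,a)=1-f(R,j,a)$ depends only on $\succ_k$. Call it $p_{ij}(\succ_k)$. Similarly, let $q_{ik}(\succ_j)=f(R,i,b)$ when $i,k$ rank $b$ first and $j$ ranks $a$ first. Then
$$p_{ij}+p_{ji}=1,\qquad q_{ik}+q_{ki}=1 .$$

On the eight profiles, $f(R,i,b)=0$ if $i$ reports $acb$, by (1). Otherwise, $f(R,i,b)=1-p_{ij}(\succ_k)-f(R,i,c)$. The same holds with $i$ and $j$ interchanged, and $\Delta_kf(R,k,b)=0$. Applying $\Delta_i\Delta_j\Delta_k$ to the sum of column $b$ gives $m(i,j,k)=-m(j,i,k)$. Interchanging $a$ and $b$ gives $m(i,j,k)=-m(k,j,i)$. So if one of the six values of $m$ is nonzero, all of them are.

Since $f$ is deterministic and strategyproof, an agent who ranks $c$ last receives it exactly when she can obtain neither $a$ nor $b$ by ranking that house first. At the profiles defining $m(i,j,k)$, this means
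$$f(R,i,c)=p_{ji}(\succ_k)\,q_{ki}(\succ_j).$$
Suppose that $m\ne0$. Then no $p_{ji}$ is constant. Let $i$ report $abc$ and $j$ report $acb$. Then
$$1-f(R,k,b)=f(R,i,b)=p_{ji}(\succ_k)\,q_{ik}(acb).$$
The left side is the same for ${\succ_k}=bac$ and ${\succ_k}=bca$, so $q_{ik}(acb)=0$. This holds for all $i\ne k$, contradicting $q_{ik}+q_{ki}=1$.

*We construct a randomized rule with $m\ne0$.* Let
$$w=\chi_H+\chi_{\{c\}}-\chi_{\{a,c\}}-\chi_{\{b,c\}}.$$
Thus $w(abc)=\delta_c-\delta_b$, $w(bac)=\delta_c-\delta_a$, and $w=0$ otherwise. Cramer's rule for the three vectors $w(\succ_i)$ gives the following trade. Put $t_i(R)=\operatorname{sgn}(i,j,k)\,w(\succ_i)$ if the other two agents can be labeled so that ${\succ_j}=abc$ and ${\succ_k}=bac$. Otherwise, put $t_i(R)=0$. Let $f^*=\mathrm{RSD}+t/6$.

When the others report $abc$ and $bac$, RSD lets agent $i$ choose from $H,\{a,c\},\{b,c\},\{c\}$ with probabilities $(\frac13,\frac16,\frac16,\frac13)$. Under $f^*$, these become $(\frac12,0,0,\frac12)$ or $(\frac16,\frac13,\frac13,\frac16)$, independently of her report. So $f^*$ is strategyproof.

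Up to renaming the agents and interchanging $a$ and $b$, the rule differs from RSD only at the profile $(abc,abc,bac)$. There it returns
$$\tfrac13(a,b,c)+\tfrac16(a,c,b)+\tfrac12(c,a,b),$$
where each triple lists the houses of agents $1,2,3$. These are the outcomes of the priority orders $123$, $132$, and $231$, so $f^*$ is *ex post* efficient. RSD is a mixture of serial dictatorships and thus has $m=0$. Hence $f^*$ has $m(1,2,3)=1/6$.

*Larger $n$.* We use the extension of Brandt et al. (2023). Agents $4,\dots,n$ choose serially. Agents $1,2,3$ then apply $f^*$ if $\{a,b,c\}$ remains, and RSD otherwise. This rule is strategyproof and *ex post* efficient. Fix rankings for agents $4,\dots,n$ with distinct first houses outside $\{a,b,c\}$. Let agents $1,2,3$ rank $a,b,c$ in any order above a fixed ranking of the other houses. At these profiles, every serial dictatorship gives $\{a,b,c\}$ to agents $1,2,3$. So every deterministic strategyproof and efficient rule restricts to such a rule for three agents and has $m=0$, whereas our rule restricts to $f^*$.

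The affine combinations therefore lie in a hyperplane that does not contain the polytope, which proves the last claim. ∎

## 6 Conclusion

The localizedness equations for random assignment can be solved completely: unilateral rules and top trading cycles span all solutions. The table summarizes the resulting dimensions.

| Axioms | Dimension as $n\to\infty$ | Source |
|---|---|---|
| strategyproofness | $(1+o(1))\,n^22^n\,n!^{\,n-2}$ | Remark 2 |
| localizedness, support contained in that of RSD, equal treatment of equals | $2^{\Theta(n)}\,n!^{\,n-3}$ | Theorem 2 |
| strategyproofness, *ex post* efficiency, equal treatment of equals | $2^{\Theta(n)}\,n!^{\,n-3}$ | Theorem 2 |
| strategyproofness, *ex post* efficiency, anonymity | $e^{(\omega+o(1))n}\,n!^{\,n-3}$ | Theorem 2 |

Theorem 1 describes the affine hull of the strategyproof rules, but not their extreme points. Theorem 2 measures the set of rules satisfying the three axioms, but does not list them. It remains open to find an explicit spanning set for the strategyproof and *ex post* efficient rules; by Theorem 3, the deterministic ones do not suffice. We also do not know whether the exponent $\omega$ remains correct under equal treatment of equals alone, or whether the rule in Theorem 3 can be chosen anonymous for large $n$.

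## References

- A. Abdulkadiroğlu and T. Sönmez (1998). Random serial dictatorship and the core from random endowments in house allocation problems. *Econometrica* 66.
- C. Basteck and L. Ehlers (2025). On (constrained) efficiency of strategy-proof random assignment. *Econometrica* 93.
- M. Ben Zaquen and R. Holzman (2026). The domain of RSD characterization by efficiency, symmetry, and strategy-proofness. arXiv:2602.01224.
- A. Bogomolnaia and H. Moulin (2001). A new solution to the random assignment problem. *Journal of Economic Theory* 100.
- F. Brandt, M. Greger, and R. Romen (2023). Towards a characterization of random serial dictatorship. arXiv:2303.11976.
- G. Csáji and B. Pejó (2026). Improving random serial dictatorship through correlated lotteries. arXiv:2612.20677.
- S. Dogan and K. Yildiz (2023). Every choice function is pro-con rationalizable. *Operations Research* 71.
- D. Eisenbud (1995). *Commutative Algebra with a View Toward Algebraic Geometry*. Springer.
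- A. Erdil (2014). Strategy-proof stochastic assignment. *Journal of Economic Theory* 151.
- J.-C. Falmagne (1978). A representation theorem for finite random scale systems. *Journal of Mathematical Psychology* 18.
- A. Gibbard (1977). Manipulation of schemes that mix voting with chance. *Econometrica* 45.
- T. Mennle and S. Seuken (2021). Partial strategyproofness: Relaxing strategyproofness for the random assignment problem. *Journal of Economic Theory* 191.
- S. Pápai (2000). Strategyproof assignment by hierarchical exchange. *Econometrica* 68.
- M. Pycia and M. U. Ünver (2015). Decomposing random mechanisms. *Journal of Mathematical Economics* 61.
- M. Pycia and M. U. Ünver (2017). Incentive compatible allocation and exchange of discrete resources. *Theoretical Economics* 12.
- A. E. Roth (1982). Incentive compatibility in a market with indivisible goods. *Economics Letters* 9.
- *Rows and Columns: Gibbard's Theorems on Restricted Domains* (2026). arXiv:2612.31716.
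- L. Shapley and H. Scarf (1974). On cores and indivisibility. *Journal of Mathematical Economics* 1.
- L.-G. Svensson (1999). Strategy-proof allocation of indivisible goods. *Social Choice and Welfare* 16.
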